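# A Short Proof of the Conditional Groups-Decomposition Inequality for Ancestral Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** A causal graph limits how much information several groups of variables can separately carry about a target. Chicharro and Nguyen expressed this limit as an inequality between conditional mutual informations of ancestral sets, from which certain variables may be removed. Their proof is a three-stage induction. We prove the same inequality by applying the chain rule along one fixed ordering of the nodes and exchanging two sums. The removal of variables is then handled by resampling the target. The argument uses only elementary properties of mutual information and the definition of d-separation. It also shows that any set of variables can be removed, so the structural condition on this set in the original theorem is unnecessary.

**Keywords:** causal graphs; d-separation; hidden variables; ancestral sets; mutual information; entropic inequalities

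**MSC:** 62H22; 62D20; 94A17

## 1. Introduction

When some variables of a system are hidden, its causal graph can constrain the observed distribution through inequalities as well as independencies [1]. Steudel and Ay [2] found a family of such inequalities that can be read directly from the graph. They bound a weighted sum of the information that several ancestral sets have about a target by the information in their union. Chicharro and Nguyen ([3], Theorem 2) extended this result in three directions. The information can be conditioned on a set $\mathbf Z$, ancestors can be taken in a graph with some arrows out of $\mathbf Z$ deleted, and a set $\mathbf W$ of variables with a common ancestor can be removed.

The only proof of this extension known to us is the original one ([3], Appendix B). It first conditions on ancestors of $\mathbf Z$, then on successively chosen maximal intersections of ancestral sets, and finally treats the groups that meet $\mathbf W$. The middle stage needs an analysis of four kinds of paths, which keeps track of $\mathbf W$ and of the intersections chosen earlier.

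Two observations remove this machinery. First, the nodes can be revealed one at a time, in a topological order fixed in advance. No intersections have to be selected, and each node is examined once. Second, the inequality for $\mathbf W=\varnothing$ holds for every target, whether or not it belongs to the graph. Applying it to a resampled target gives the inequality for every $\mathbf W$. Thus $\mathbf W$ never enters the graphical argument.

Several ingredients are due to others. Combining the chain rule with an exchange of sums is the method of the Llewellyn–Radhakrishnan proof of Shearer's lemma [4,5]. Madiman and Tetali [6] developed it for weights of the kind used here, and it is applied to independent components in [2,3]. Topological orderings are used in Lemma 3 of [2], and the two chain-rule estimates in Lemma 1 below have counterparts in the inductions of [2,3]. The idea of treating ancestors of $\mathbf Z$ first, because conditioning on them opens no new path, comes from [3]. The resampling is the copy construction of Zhang and Yeung [7,8]. Our contribution is to combine these into a direct proof, which invokes no lemma of those works.

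Section 2 fixes notation and states the theorem of [3]. Section 3 contains the whole proof, and Section 4 compares it with related work. Appendix A explains how the hypotheses match those of [3].

## 2. Previous Work on Information Measures and Ancestral Sets

### 2.1. Mutual Information and Causal Graphs

Random variables may be discrete or continuous, with values in standard Borel spaces. Conditional mutual information is symmetric and non-negative, vanishes under conditional independence, and obeys the chain rule [9]

$$I(\mathbf A;\mathbf B,\mathbf C|\mathbf S)=I(\mathbf A;\mathbf C|\mathbf S)+I(\mathbf A;\mathbf B|\mathbf C,\mathbf S).$$

In particular, it is monotonic in its first two arguments. The arguments may overlap. We never subtract information terms, so infinite values are allowed.

Let $G$ be a directed acyclic graph (DAG) on a finite set of variables $\mathcal X$. Every node counts as its own ancestor and descendant, and $an_G(\mathbf S)$ is the set of ancestors of nodes in $\mathbf S$. An interior node of a path is a *collider* if both adjacent arrows point into it, and a *noncollider* otherwise. A path is *$\mathbf S$-active* if its noncolliders lie outside $\mathbf S$ and its colliders lie in $an_G(\mathbf S)$.

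We write $\mathbf A\perp\mathbf B|\mathbf S$ (*d-separation*) if $\mathbf A\setminus\mathbf S$ and $\mathbf B\setminus\mathbf S$ are disjoint and no $\mathbf S$-active path joins them. As in [3], the only assumption on the distribution is

$$\mathbf A\perp\mathbf B|\mathbf S\quad\Longrightarrow\quad I(\mathbf A;\mathbf B|\mathbf S)=0.\tag{1}$$

### 2.2. The Inequality for Reduced Ancestral Sets

Fix nonempty, possibly overlapping groups $\mathbf A_1,\dots,\mathbf A_n\subseteq\mathcal X$, a conditioning set $\mathbf Z=\{Z_1,\dots,Z_m\}\subseteq\mathcal X$, and a subset $\mathbf Z'\subseteq\mathbf Z$. Let $G'$ be $G$ without the arrows leaving $\mathbf Z'$. Write $an$ for $an_{G'}$, and put

$$\mathbf B_i\equiv an(\mathbf A_i),\qquad \mathbf B\equiv\bigcup_{i=1}^n\mathbf B_i,\qquad \mathbf C_j\equiv an(Z_j)\cap\mathbf B.$$

The *augmented ancestral sets* are $\mathbf B_i^{(0)}\equiv\mathbf B_i$ and, for $j=1,\dots,m$,

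$$\mathbf B_i^{(j)}\equiv\begin{cases}\mathbf B_i&\text{if }\mathbf B_i\perp\mathbf C_j|\mathbf Z,\\ \mathbf B_i\cup\mathbf C_j&\text{otherwise.}\end{cases}\tag{2}$$

The coefficient of the $i$-th group, denoted $d_i(G';\mathbf Z)$ in [3], is

$$d_i\equiv\max\Big\{|N|:\ i\in N\subseteq\{1,\dots,n\},\ \bigcap_{l\in N}\mathbf B_l^{(j)}\ne\varnothing\ \text{ for some }j\in\{0,\dots,m\}\Big\}.\tag{3}$$

Allowing $j=0$ covers the case $\mathbf Z=\varnothing$. It changes nothing otherwise, since $\mathbf B_l^{(0)}\subseteq\mathbf B_l^{(j)}$.

**Theorem 1.** *(Chicharro and Nguyen [3], Theorem 2): Let $\mathbf Y\subseteq\mathcal X$ be a set of target variables. Let $\mathbf W\subseteq\mathbf B$ be a possibly empty set of descendants in $G'$ of a single node $W_0\in\mathbf B$. Then*

$$I(\mathbf Y;\mathbf B\setminus\mathbf W|\mathbf Z)\geqslant\sum_{i=1}^n\frac1{d_i}\,I(\mathbf Y;\mathbf B_i\setminus\mathbf W|\mathbf Z).\tag{4}$$

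The inequality of Steudel and Ay [2] is the case $\mathbf Z=\mathbf W=\varnothing$.

## 3. Results

Section 3.1 bounds the information in each ancestral set by a sum of chain-rule terms. Section 3.2 counts how many groups use each term. Section 3.3 combines the two bounds.

### 3.1. Decomposition of Information Along a Fixed Ordering

List the nodes of $\mathbf B\setminus\mathbf Z$ as $X_1,\dots,X_r$, so that ancestors in $G'$ precede their descendants and the nodes in $an(\mathbf Z)$ come first. This is possible because $an(\mathbf Z)$ contains all ancestors of its elements. Define

$$\mathbf P_k\equiv\mathbf Z\cup\{X_1,\dots,X_{k-1}\},\qquad N_k\equiv\{i:\ X_k\not\perp\mathbf B_i|\mathbf P_k\}.$$

Thus $N_k$ indexes the ancestral sets that are not d-separated from $X_k$ at the moment it is revealed.

**Lemma 1.** *(Chain-rule bound for one ancestral set): For every random variable $\mathbf Y$ jointly distributed with $\mathcal X$ and every $i$,*

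$$I(\mathbf Y;\mathbf B_i|\mathbf Z)\leqslant\sum_{k:\,i\in N_k}I(\mathbf Y;X_k|\mathbf P_k).$$

**Proof.** Add $X_k$ to either argument of $I(\mathbf Y;\mathbf B_i|\mathbf P_k)$ and apply the chain rule:

$$\begin{aligned}
I(\mathbf Y;\mathbf B_i|\mathbf P_k)&\leqslant I(\mathbf Y;\mathbf B_i,X_k|\mathbf P_k)=I(\mathbf Y;\mathbf B_i|\mathbf P_{k+1})+I(\mathbf Y;X_k|\mathbf P_k),\\
I(\mathbf Y;\mathbf B_i|\mathbf P_k)&\leqslant I(\mathbf Y,X_k;\mathbf B_i|\mathbf P_k)=I(\mathbf Y;\mathbf B_i|\mathbf P_{k+1})+I(X_k;\mathbf B_i|\mathbf P_k).
\end{aligned}$$

For $k=1,\dots,r$ in turn, use the first line if $i\in N_k$. Otherwise use the second, whose last term is then zero by (1). The result follows because $\mathbf P_1=\mathbf Z$, while $\mathbf B_i\subseteq\mathbf P_{r+1}$ gives $I(\mathbf Y;\mathbf B_i|\mathbf P_{r+1})=0$. □

### 3.2. The Number of Ancestral Sets Connected to a Node

For any $\mathbf S\supseteq\mathbf Z$, d-separation given $\mathbf S$ is the same in $G$ and $G'$. Indeed, stopping a directed path at its first node in $\mathbf S$ shows that $an_G(\mathbf S)=an(\mathbf S)$. Moreover, an $\mathbf S$-active path with endpoints outside $\mathbf S$ uses no deleted arrow, since the tail of that arrow would be a noncollider in $\mathbf S$. We may therefore work entirely in $G'$.

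**Lemma 2.** *(Number of groups using one term): If $i\in N_k$, then $|N_k|\leqslant d_i$.*

**Proof.** If $X_k\in an(\mathbf Z)$, choose $j$ with $X_k\in\mathbf C_j$. Otherwise put $j=0$. By (3), it suffices to show that $X_k\in\mathbf B_l^{(j)}$ for every $l\in N_k$. This is clear if $X_k\in\mathbf B_l$, so suppose that $X_k\notin\mathbf B_l$. Since $l\in N_k$, there is a $\mathbf P_k$-active path $\pi$ from $X_k$ to a node of $\mathbf B_l\setminus\mathbf P_k$.

(i) Suppose that $X_k\in an(\mathbf Z)$. The ordering gives $\mathbf Z\subseteq\mathbf P_k\subseteq an(\mathbf Z)$. Hence the endpoints and noncolliders of $\pi$ avoid $\mathbf Z$, and its colliders lie in $an(\mathbf P_k)=an(\mathbf Z)$. Thus $\pi$ is $\mathbf Z$-active and $\mathbf B_l\not\perp\mathbf C_j|\mathbf Z$. By (2), $X_k\in\mathbf C_j\subseteq\mathbf B_l^{(j)}$.

(ii) Suppose that $X_k\notin an(\mathbf Z)$. We show that $\pi$ cannot exist. All parents of $X_k$ lie in $\mathbf B$, and hence in $\mathbf P_k$. The second node of $\pi$ is therefore not a parent of $X_k$, as it would be an endpoint or a noncollider in $\mathbf P_k$. So $\pi$ starts with an arrow out of $X_k$. Follow $\pi$ for as long as its arrows point forward. This ends either at the endpoint in $\mathbf B_l$, giving $X_k\in an(\mathbf B_l)=\mathbf B_l$, or at a collider, giving $X_k\in an(\mathbf P_k)$. The former was excluded. The latter is impossible because $X_k$ is an ancestor neither of $\mathbf Z$ nor of an earlier node. □

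### 3.3. The Inequality with an Arbitrary Set of Removed Variables

The following statement contains Theorem 1.

**Theorem 2.** *(Decomposition of conditional information in arbitrarily reduced ancestral sets): Under assumption (1), inequality (4) holds for every $\mathbf W\subseteq\mathbf B$ and every random variable $\mathbf Y$ jointly distributed with $\mathcal X$.*

**Proof.** For $\mathbf W=\varnothing$,

$$\sum_{i=1}^n\frac{I(\mathbf Y;\mathbf B_i|\mathbf Z)}{d_i}\overset{(a)}{\leqslant}\sum_{k=1}^r I(\mathbf Y;X_k|\mathbf P_k)\sum_{i\in N_k}\frac1{d_i}\overset{(b)}{\leqslant}\sum_{k=1}^rI(\mathbf Y;X_k|\mathbf P_k)\overset{(c)}{=}I(\mathbf Y;\mathbf B|\mathbf Z).\tag{5}$$

Here (a) is Lemma 1 with the sums exchanged, (b) is Lemma 2, and (c) is the chain rule.

For general $\mathbf W$, put $\mathbf R\equiv\mathbf B\setminus\mathbf W$. Given $\mathcal X$, draw a new variable $\mathbf Y^*$ from the conditional distribution of $\mathbf Y$ given $(\mathbf R,\mathbf Z)$. This leaves the distribution of $\mathcal X$ unchanged. By construction, $(\mathbf Y^*,\mathbf R,\mathbf Z)$ is distributed as $(\mathbf Y,\mathbf R,\mathbf Z)$, and $I(\mathbf Y^*;\mathbf W|\mathbf R,\mathbf Z)=0$. Therefore

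$$\sum_{i=1}^n\frac{I(\mathbf Y^*;\mathbf B_i\setminus\mathbf W|\mathbf Z)}{d_i}\overset{(d)}{\leqslant}\sum_{i=1}^n\frac{I(\mathbf Y^*;\mathbf B_i|\mathbf Z)}{d_i}\overset{(e)}{\leqslant}I(\mathbf Y^*;\mathbf B|\mathbf Z)\overset{(f)}{=}I(\mathbf Y^*;\mathbf R|\mathbf Z).\tag{6}$$

Here (d) is monotonicity, (e) is (5) for the target $\mathbf Y^*$, and (f) is the chain rule with $I(\mathbf Y^*;\mathbf W|\mathbf R,\mathbf Z)=0$. The two ends of (6) depend only on the distribution of $(\mathbf Y^*,\mathbf R,\mathbf Z)$. We may thus replace $\mathbf Y^*$ by $\mathbf Y$ in them, which gives (4). □

In particular, $\mathbf W$ can consist of all hidden variables in $\mathbf B$. If $\mathbf Y$ and $\mathbf Z$ are observable, then so is every term of (4). Another choice eliminates the ancestors altogether.

**Corollary 1.** *(Decomposition of information in the groups themselves): With the coefficients (3),*

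$$I(\mathbf Y;\mathbf A_1,\dots,\mathbf A_n|\mathbf Z)\geqslant\sum_{i=1}^n\frac1{d_i}\,I(\mathbf Y;\mathbf A_i|\mathbf Z).$$

**Proof.** Take $\mathbf W=\mathbf B\setminus\bigcup_i\mathbf A_i$ in Theorem 2 and use $\mathbf A_i\subseteq\mathbf B_i\setminus\mathbf W$. □

## 4. Discussion

The proof separates three matters that are intertwined in [3]. Lemma 1 is a chain-rule computation. Lemma 2 concerns only the graph, and involves neither $\mathbf Y$ nor $\mathbf W$. The removal of $\mathbf W$ in (6) involves no paths, which explains why the common ancestor $W_0$ is not needed. For $\mathbf Z=\mathbf W=\varnothing$, case (i) and the resampling drop out, leaving a direct proof of the inequality of [2].

When hidden ancestors remain after an admissible removal, the test proposed in [3] replaces the left side of (4) by the entropy $H(\mathbf Y|\mathbf Z)$. Theorem 2 allows the information in the observable ancestors to be used instead. For a discrete target, this bound is never larger.

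For $\mathbf Z=\varnothing$, Corollary 1 appears in Theorem 7 of [2] under the extra hypothesis that the target depends on the system only through the groups. Resampling shows that this hypothesis costs no generality for Shannon information. We make no such claim for the abstract information measures also treated in [2]. For networks of independent sources, the unconditional corollary is an information-theoretic counterpart of Finner's inequality [10] (see [11]), and we do not regard that case as new. Varying a distribution while preserving marginals, as in (6), is also the starting point of the minimum information inequalities of Chicharro [12].

## Appendix A. On the Reading of the Hypotheses

Definition (3) counts groups by their indices, even when two augmented sets coincide. This agrees with [3], where the two equal augmented sets of Figure 4B give $d_i=2$. Our definition of d-separation ignores endpoints in the conditioning set. Regarding such endpoints as connected could only enlarge the sets (2) and the coefficients (3), so the resulting inequality would also follow from Theorem 2.

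The main text of [3] assumes faithfulness, under which d-separation and statistical independence coincide. Its Appendix C drops faithfulness, reads the separation conditions in the graph, and keeps only (1). Theorem 2 covers both settings.

Without faithfulness, the condition in (2) cannot be replaced by statistical independence. To see this, let $V_1,V_2,V_3$ be independent fair bits. Let $U=(U_1,U_2,U_3)$ be a further independent root, uniform on the binary triples of even parity. Let $Z_j=V_j\oplus U_j$ have parents $V_j$ and $U$. Take $\mathbf A_i=\{V_i\}$ and $\mathbf W=\varnothing$, and let the target be a common child $Y=(V_1,V_2,V_3)$. Then $\mathbf B_i=\mathbf C_i=\{V_i\}$.

Given $\mathbf Z$, the $V_i$ are pairwise independent fair bits with known total parity. The statistical reading would thus give $d_i=1$, and (4) would assert $2\geqslant3$, in bits. In the graph, the paths $V_i\to Z_i\leftarrow U\to Z_j\leftarrow V_j$ are $\mathbf Z$-active, so $d_i=3$ and (4) correctly reads $2\geqslant1$.

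## References

1. Pearl, J. *Causality: Models, Reasoning, and Inference*, 2nd ed.; Cambridge University Press: New York, NY, USA, 2009.
2. Steudel, B.; Ay, N. Information-theoretic inference of common ancestors. *Entropy* **2015**, *17*, 2304–2327. Statement numbers refer to arXiv:1010.5720.
3. Chicharro, D.; Nguyen, J.K. Causal structure learning with conditional and unique information groups-decomposition inequalities. *Entropy* **2024**, *26*, 440.
4. Chung, F.R.K.; Graham, R.L.; Frankl, P.; Shearer, J.B. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory Ser. A* **1986**, *43*, 23–37.
5. Radhakrishnan, J. Entropy and counting. In *Computational Mathematics, Modelling and Algorithms*; Misra, J.C., Ed.; Narosa: New Delhi, India, 2003.
6. Madiman, M.; Tetali, P. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory* **2010**, *56*, 2699–2713.
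7. Zhang, Z.; Yeung, R.W. On characterization of entropy function via information inequalities. *IEEE Trans. Inf. Theory* **1998**, *44*, 1440–1452.
8. Dougherty, R.; Freiling, C.; Zeger, K. Six new non-Shannon information inequalities. In Proceedings of the IEEE International Symposium on Information Theory, Seattle, WA, USA, 2006; pp. 233–236.
9. Gray, R.M. *Entropy and Information Theory*, 2nd ed.; Springer: New York, NY, USA, 2011.
10. Finner, H. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* **1992**, *20*, 1893–1901.
11. Renou, M.-O.; Wang, Y.; Boreiri, S.; Beigi, S.; Gisin, N.; Brunner, N. Limits on correlations in networks for quantum and no-signaling resources. *Phys. Rev. Lett.* **2019**, *123*, 070403.
12. Chicharro, D. Causally informative entropic inequalities within families of distributions with shared marginals. *Entropy* **2026**, *28*, 472.
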